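# Learning Without the Log-Determinant: The Error Spectrum of Least Squares in Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound every singular value of the error of ordinary least squares (OLS) for a $d$-dimensional linear system with Gaussian noise and spectral radius at most one, observed for $T$ steps. At constant confidence, and once $T\gtrsim d^2/j$, the $j$-th singular value is at most a universal constant times $\sqrt{d/(T\lambda)}+d^2/(jT)$. Here $\lambda$ is the limit of the smallest eigenvalue of the controllability Gramian. No mixing time, Jordan structure, condition number or logarithm appears. We also sharpen the operator-norm bound of Simchowitz, Mania, Tu, Jordan and Recht by moving its log-determinant out of the leading term. Our main tool is a self-normalized inequality showing that the total in-sample prediction error of OLS is $O(d^2)$ for every marginally stable system and every horizon, which is minimax optimal.

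## 1 Introduction

A basic task in control and time-series analysis is to estimate the matrix $A\in\mathbb R^{d\times d}$ from one trajectory of $X_{t+1}=AX_t+\eta_t$. The covariates of this regression are built from its own past noise, and they need not mix. It is natural to ask how much accuracy OLS loses as a result.

Simchowitz et al. (2018, Theorem 2.1) gave an answer for all systems with spectral radius $\rho(A)\le1$. Write
$$\Gamma_t=\sum_{s=0}^{t-1}A^s(A^s)^\top,\qquad \ell_k=\log\det(\Gamma_T\Gamma_k^{-1}).$$
They proved that, with probability $1-\delta$, the OLS estimate $\widehat A$ satisfies
$$\|\widehat A-A\|_{\rm op}\lesssim\sqrt{\frac{d\log(d/\delta)+\ell_k}{T\lambda_{\min}(\Gamma_k)}}\qquad\text{whenever}\qquad \frac Tk\gtrsim d\log(d/\delta)+\ell_k. \tag{1}$$

The term $\ell_k$ can dominate this bound. Their estimate of it grows with the condition number of the Jordan basis, and is of order $d^2\log T$ for a single Jordan block. It enters the numerator, delays the time at which the bound applies, and forces a short block length $k$. Moreover, (1) does not say how many directions suffer this error. Charging it to all of them gives a squared Frobenius error of order $d^3\log T/T$ for a Jordan block and $k=1$, although there are only $d^2$ parameters.

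We show that the error of OLS is governed by two terms. The first has the size predicted by the central limit theorem, with the infinite-horizon Gramian in place of $\Gamma_k$. The second has *nuclear* norm $O(d^2/T)$ for every marginally stable system. Consequently, from $T\gtrsim d$ onward, all but an arbitrarily small fixed fraction of the singular values of $\widehat A-A$ obey (1) with $\ell_k$ and $\log d$ deleted. We also prove an operator-norm bound that implies (1).

### 1.1 Related Work

Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) analyze OLS for systems that may have explosive modes. When all eigenvalues are near the unit circle, Sarkar and Rakhlin obtain the rate $1/T$ up to logarithms and factors depending on $d$ and $A$. For eigenvalues on the circle we obtain $d^2/T$ with a universal constant.

For strictly stable systems, Jedra and Proutiere (2020) remove the logarithms from (1). Their burn-in is controlled by $(\sum_s\|A^s\|_{\rm op})^2$, which can be exponential in $d$ and is infinite when $\rho(A)=1$. Zhou and Tu (2026) match the central limit rates in Frobenius norm, and up to logarithms in operator norm, for strictly stable systems or many trajectories. Their decomposition into a martingale and a higher-order term is the closest precedent for our identity (5). Our remainder is controlled on one trajectory without a stability margin. Both papers allow some non-Gaussian noise, which we do not.

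For prediction error, Ziemann and Tu (2022) confine the effect of mixing to a burn-in. Tu et al. (2024) obtain the parametric rate for arbitrary $A$ from order $d$ independent trajectories, with additional factors for a single trajectory. Chan and Wei (1988) and Holberg and Ditlevsen (2023) develop asymptotic theory near the unit circle in fixed dimension.

The usual source of the log-determinant is the self-normalized inequality of de la Peña et al. (2009) and Abbasi-Yadkori et al. (2011). Chen et al. (2026) show that, for general adapted covariates in dimension above one, no nontrivial scale-invariant version exists. We prove such a version for linear systems. To our knowledge, no bound of the optimal order $d^2$ was known to hold over all marginally stable systems.

## 2 Results

Let $X_0=0$ and $X_{t+1}=AX_t+\eta_t$, where the $\eta_t$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors. Let
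$$\widehat A\in\arg\min_M\sum_{t=1}^T\|X_{t+1}-MX_t\|^2 .$$

**Notation.** Fix $\delta\in(0,1/2)$ and put
$$m=d+\log(1/\delta).$$
The letters $C,c$ denote positive universal constants, and $\lesssim$ hides such a constant. Singular values are written $s_1\ge s_2\ge\cdots$, and $\|\cdot\|_*$ is their sum. The orthogonal projection onto the column space of $\mathbf Y$ is $P_{\mathbf Y}$. For the eigenvalues $\lambda_i(A)$, counted with multiplicity, let
$$h(A)=\sum_{i=1}^d\log\max\{1,|\lambda_i(A)|\}.$$
Thus $h(A)=0$ exactly when $\rho(A)\le1$.

### 2.1 Linear Dynamical Systems

The matrices $W_t=\Gamma_t^{-1}$ decrease to a limit $W$ with $0\preceq W\preceq I$. Let $w_1\ge\dots\ge w_d$ be its eigenvalues, so that $w_1=\lim_t1/\lambda_{\min}(\Gamma_t)$.

**Theorem 2.1.** *There is a universal constant $C$ such that the following hold for every $A$ with $\rho(A)\le1$.*

*(a) With probability at least $1-\delta$, simultaneously for all $j\in\{1,\dots,d\}$ with $T\ge Cdm/j$,*
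$$s_j(\widehat A-A)\le C\left(\sqrt{\frac{m\,w_{\lceil j/2\rceil}}{T}}+\frac{dm}{jT}\right).$$

*(b) If $k\in\{1,\dots,T\}$ satisfies $T/k\ge C(m+\ell_k)$, then with probability at least $1-\delta$,*
$$\|\widehat A-A\|_{\rm op}\le C\left(\sqrt{\frac{m\,w_1}{T}}+\frac{m+\ell_k}{T}\right).$$

Part (b) implies (1), up to the values of the universal constants. For the first term, $w_1\le1/\lambda_{\min}(\Gamma_k)$. For the second, testing $\Gamma_k$ on a left eigenvector of $A$ gives $\lambda_{\min}(\Gamma_k)\le k$, so
$$\frac{m+\ell_k}T\le\sqrt{\frac{m+\ell_k}{Tk}}\le\sqrt{\frac{m+\ell_k}{T\lambda_{\min}(\Gamma_k)}}.$$
Part (a) with $j=1$ replaces $m+\ell_k$ by $dm$, whatever the system. For larger $j$, both the remainder and the burn-in fall by a factor of $j$.

The next result needs no burn-in and no assumption on $A$.

**Theorem 2.2.** *For every $A\in\mathbb R^{d\times d}$ and $T\ge1$, with probability at least $1-\delta$,*
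$$\sum_{t=1}^T\|(\widehat A-A)X_t\|^2\le\sigma^2\big(Cdm+8Th(A)\big).$$
*The same holds for an arbitrary initial state.*

The left side, divided by $\sigma^2$, is the likelihood ratio statistic for $A$. Theorem 2.2 therefore gives a confidence ellipsoid that is valid for all marginally stable systems. At constant confidence, its squared radius is within a constant factor of the classical $\chi^2_{d^2}$ value.

**Corollary 2.3.** *Let $\rho(A)\le1$. Each of the following holds with probability at least $1-\delta$:*
$$\|\widehat A-A\|_F\lesssim(1+\|A\|_{\rm op})\sqrt{\frac{dm}T}\qquad\text{if }T\ge Cm,$$
$$\|\widehat A-A\|_F\lesssim\sqrt{\frac{m\operatorname{tr}W}T}+\frac{dm}T\qquad\text{if }T\ge Cdm.$$
*Moreover, $\operatorname{tr}W\le\sum_i(1-|\lambda_i(A)|^2)$.*

The corollary is proved in Appendix C. Three classes of systems illustrate the bounds.

1. **Strictly stable systems.** Here $W=\Gamma_\infty^{-1}$. The operator-norm error is $O(\sqrt{m/(T\lambda_{\min}(\Gamma_\infty))})$ once $T\gtrsim d^2m\,\lambda_{\min}(\Gamma_\infty)$. This burn-in involves only the least excitable direction.

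2. **Spectrum on the unit circle.** Here $W=0$. The Frobenius error is $O(dm/T)$ for $T\gtrsim dm$, whatever the Jordan blocks and the conditioning of their basis.

3. **A Jordan block with eigenvalue one.** Since $\|A\|_{\rm op}\le2$, the Frobenius error is $O(\min\{\sqrt{dm/T},\,dm/T\})$ for all $T\gtrsim m$. With the estimate of $\ell_k$ quoted above, (1) applies only from $T\gtrsim d^2\log d$ onward.

**Remark (other noise covariances).** If $\eta_t\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, all the results apply to $\Sigma^{-1/2}X_t$. This change of coordinates preserves the eigenvalues of $A$ and commutes with OLS, so the estimator need not know $\Sigma$.

### 2.2 Lower Bounds

The order $d^2$ in Theorem 2.2 is optimal for any estimator. At constant confidence, the second term of Theorem 2.1(a) is attained when $j$ is proportional to $d$.

**Proposition 2.4.** *Let $T\ge d$.*

*(a) Every estimator $\widetilde A$ satisfies*
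$$\sup_{\rho(A)=0}\mathbb E\sum_{t=1}^T\|(\widetilde A-A)X_t\|^2\ge\sigma^2\lfloor d/2\rfloor\lceil d/2\rceil .$$

*(b) Let $A=I$, so that $W=0$, and let $d$ be a multiple of $16$. With probability at least $0.9-e^{-d/160}$, we have $s_{d/8}(\widehat A-A)\ge d/(208T)$.*

The proof is in Appendix C. The leading terms of our operator-norm bounds, and of the second Frobenius bound, are also sharp at constant confidence. Indeed, when $\rho(A)<1$, the matrix $\sqrt T(\widehat A-A)$ converges in law to $GW^{1/2}$, where $G$ is a standard Gaussian matrix (see Zhou and Tu, 2026, Section 2.1).

### 2.3 General Recursions with Deterministic Trends

Both theorems rest on a more general statement. For a real polynomial $a(z)=\sum_{i=0}^da_iz^i$, let
$$\mathcal P_a=\Big\{y\in\mathbb R^T:\ \sum_{i=0}^da_iy_{t+i}=0\text{ for }1\le t\le T-d\Big\}.$$

**Theorem 2.5.** *Let $A,B\in\mathbb R^{d\times d}$, and let $a$ be a real polynomial of degree at most $d$ with no zero on the unit circle. Let $\xi_1,\dots,\xi_T$ be independent $\mathcal N(0,I_d)$ vectors, and suppose that*
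$$Y_{t+1}=AY_t+B\xi_t,\qquad1\le t<T.$$
*The vector $Y_1$ is arbitrary and may depend on the $\xi_t$. Let $\mathbf Y,\boldsymbol\Xi\in\mathbb R^{T\times d}$ have rows $Y_t,\xi_t$. Let $P$ be the orthogonal projection onto the sum of $\mathcal P_a$ and the column space of $\mathbf Y$. Then, with probability at least $1-\delta$,*
$$\|P\boldsymbol\Xi\|_F^2\le Cdm+8Th(A).$$

### 2.4 Analysis Techniques

By rescaling, we take $\sigma=1$ from now on. Let $\mathbf X,\mathbf E$ have rows $X_t,\eta_t$ for $1\le t\le T$, and let $\Delta=\widehat A-A$. The normal equations read
$$\mathbf X\Delta^\top=P_{\mathbf X}\mathbf E. \tag{2}$$
Hence Theorem 2.2 follows from Theorem 2.5 with $B=I$ and $a=1$.

To prove Theorem 2.5 we pass to the frequency domain, in the spirit of Whittle (1953). There the rows of the regression are independent, but each covariate is correlated with its own noise. The cost of this correlation is a sum of log-Jacobians over the frequencies. Jensen's formula bounds the corresponding integral in terms of $h(A)$, as in Bode's sensitivity integral. We show that only $O(m)$ frequencies have large leverage, and that discarding them costs only $O(dm)$. Half of the frequencies supply a regularizer for the other half, so no deterministic lower bound on the sample covariance is needed.

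Theorem 2.1 comes from applying Theorem 2.5 both forward and backward in time. This uses the backward Markov model of Verghese and Kailath (1979), and is inspired by the forward–backward martingale decomposition of Lyons and Zheng (1988).

Below, "with high probability" means with probability at least $1-C\delta$. This suffices, because dividing $\delta$ by a constant changes $m$ by at most a constant factor. Besides Gaussian concentration, we use three standard facts.

First, an $n\times d$ standard Gaussian matrix with $n\ge d$ has $s_d\ge\sqrt n-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

Second,
$$\|P_{\mathbf Y}\mathbf Z\|_F^2=\sup_M\big\{2\langle\mathbf Z,\mathbf YM^\top\rangle-\|\mathbf YM^\top\|_F^2\big\}. \tag{3}$$
This expression is lower semicontinuous in $(\mathbf Y,\mathbf Z)$. By Fatou's lemma, upper tail bounds for it pass to almost sure limits.

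Third, let $y_t\in\mathbb R^d$ be predictable, and let $\zeta_t\in\mathbb R^d$ be adapted and conditionally centered Gaussian with covariance at most $I$. Put $H=\sum_ty_ty_t^\top$ and fix $V\succ0$. With probability at least $1-\delta$,
$$\Big\|(V+H)^{-1/2}\sum_ty_t\zeta_t^\top\Big\|_{\rm op}^2\lesssim m+\log\det(I+V^{-1}H). \tag{4}$$
This is Theorem 1 of Abbasi-Yadkori et al. (2011), applied over a $1/2$-net of the sphere.

## 3 Theorem 2.1 as a consequence of Theorem 2.5

Throughout this section $\rho(A)\le1$.

### 3.1 An identity for the error

Fix an integer $r\ge0$. Let $\mathbf X_-,\mathbf E_-\in\mathbb R^{T\times d}$ have $t$-th rows $X_{t-1},\eta_{t-1}$ for $t>r$, and zero rows for $t\le r$. Put
$$P_-=P_{\mathbf X_-},\qquad\Omega=\mathbf E_-^\top(I-P_-)\mathbf E_-,\qquad\mathbf Z=\mathbf E_--\mathbf XW.$$
The matrix $(I-P_-)\mathbf E_-$ vanishes in its first $r$ rows. In the other rows, $\mathbf X$ agrees with $\mathbf X_-A^\top+\mathbf E_-$. Hence $\mathbf X^\top(I-P_-)\mathbf E_-=\Omega$. Multiplying by $\Delta$ and using (2) gives $\Delta\Omega=\mathbf E^\top P_{\mathbf X}(\mathbf E_--P_-\mathbf E_-)$. Equivalently,
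$$\Delta\Omega=\mathbf E^\top\mathbf XW+\mathcal R,\qquad\mathcal R=(P_{\mathbf X}\mathbf E)^\top(P_{\mathbf X}\mathbf Z-P_-\mathbf E_-). \tag{5}$$

The matrix $\mathbf Z$ is essentially the noise of the time-reversed system.

**Lemma 3.1.** *Let $r=0$. For every noise realization, $\|\mathbf Z\|_F\le\|\mathbf E_-\|_F$. With high probability, $\|P_{\mathbf X}\mathbf Z\|_F^2\lesssim dm$.*

*Proof.* First suppose $\rho(A)<1$, and write $\Gamma=W^{-1}=A\Gamma A^\top+I$. The matrix $\mathcal L=[A\Gamma^{1/2}\ \ I]$ satisfies $\mathcal L\mathcal L^\top=\Gamma$. Let the columns of $Q=\binom{Q_1}{Q_2}\in\mathbb R^{2d\times d}$ be an orthonormal basis of its kernel.

For any $x,\eta$, set $\omega=(\Gamma^{-1/2}x,\eta)$, $x'=\mathcal L\omega=Ax+\eta$, and $\xi=Q^\top\omega$. The orthogonal decomposition $\omega=\mathcal L^\top Wx'+Q\xi$ gives
$$x=\Gamma A^\top Wx'+\Gamma^{1/2}Q_1\xi,\qquad\eta-Wx'=Q_2\xi, \tag{6}$$
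and $x'^\top Wx'+\|\xi\|^2=x^\top Wx+\|\eta\|^2$. Summing along any trajectory $x_t=Ax_{t-1}+\eta_{t-1}$ yields
$$\sum_{t=1}^T\|\eta_{t-1}-Wx_t\|^2\le x_0^\top Wx_0+\sum_{t=1}^T\|\eta_{t-1}\|^2. \tag{7}$$
Taking $x_0=0$ proves the first claim.

Draw $\bar X_0\sim\mathcal N(0,\Gamma)$ independently of the noise. Then $\bar X_t=X_t+A^t\bar X_0$ is stationary. Define $\xi_t$ as above from the pair $(\bar X_{t-1},\eta_{t-1})$. The corresponding $\omega$ is standard Gaussian, so $\xi_t$ is standard Gaussian and independent of $(\bar X_t,\eta_t,\eta_{t+1},\dots)$. These variables determine $\xi_{t+1},\dots,\xi_T$, so the $\xi_t$ are independent.

By (6), the sequence $\bar X_T,\dots,\bar X_1$ is a linear recursion driven by $\xi_T,\xi_{T-1},\dots$. Its transition matrix $\Gamma A^\top\Gamma^{-1}$ has the same eigenvalues as $A$. By Cayley–Hamilton, the coordinates of $A^t\bar X_0$, read backward in time, belong to $\mathcal P_a$ for $a(z)=\det(I-zA)$. The reversed columns of $\mathbf X$ therefore lie in the space of Theorem 2.5, and $\|P_{\mathbf X}\boldsymbol\Xi\|_F^2\lesssim dm$ with high probability.

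The $t$-th row of $\mathbf Z$ is $Q_2\xi_t+WA^t\bar X_0$. Applying (7) with zero noise gives
$$\sum_{t=1}^T\|WA^t\bar X_0\|^2\le\bar X_0^\top W\bar X_0\sim\chi_d^2.$$
This proves the second claim.

If $\rho(A)=1$, apply the result to $\theta A$ and let $\theta\uparrow1$. We have $W(A)\preceq W(\theta A)\preceq\Gamma_t(\theta A)^{-1}$ for every $t$, so $W(\theta A)\to W(A)$. Both claims pass to the limit, the second by (3). ∎

**Lemma 3.2.** *With high probability,*
$$(\mathbf XW)^\top(\mathbf XW)\preceq100\,(TW+mI)\qquad\text{and}\qquad s_i(\mathbf E^\top\mathbf XW)\lesssim\sqrt{mTw_i}+m\quad\text{for all }i.$$

*Proof.* Let $U=TW+mI$ and $\mathbf Y=\mathbf XWU^{-1/2}$. Since $W\preceq\Gamma_t^{-1}$, we have $W\Gamma_tW\preceq W$. Thus $\mathbb E\|\mathbf Yv\|^2\le1$ for each unit vector $v$.

By Lemma 3.1, the linear map from the noise to $\mathbf XW$ has norm at most $2$. Hence $\|\mathbf Yv\|$ is a $2/\sqrt m$-Lipschitz function of the noise, and it exceeds $5$ with probability at most $e^{-2m}$. A $1/2$-net of size $5^d$ gives $\|\mathbf Y\|_{\rm op}\le10$, which is the first claim.

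Now (4) with $V=I$ gives $\|\mathbf E^\top\mathbf Y\|_{\rm op}\lesssim\sqrt m$. The second claim follows from $\mathbf E^\top\mathbf XW=\mathbf E^\top\mathbf YU^{1/2}$. ∎

### 3.2 Proof of part (a)

Take $r=0$. We may assume $T\ge Cm$, since otherwise no index $j$ qualifies. By Theorem 2.5 and Lemma 3.1, with high probability the matrices $P_{\mathbf X}\mathbf E$, $P_-\mathbf E_-$ and $P_{\mathbf X}\mathbf Z$ all have squared Frobenius norm $O(dm)$. Therefore
$$\|\mathcal R\|_*\lesssim dm.$$
With high probability we also have $\mathbf E_-^\top\mathbf E_-\succeq(T/2)I$ and the conclusion of Lemma 3.2. None of these events depends on $j$.

Let $T\ge Cdm/j$. The matrix $\mathbf E_-^\top P_-\mathbf E_-$ has trace $O(dm)$, so for large $C$ at most $j/8$ of its eigenvalues exceed $T/4$. Hence the number $q$ of eigenvalues of $\Omega$ below $T/4$ is at most $j/8$. Inverting $\Omega$ on its other eigenspaces gives
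$$s_j(\Delta)\le\frac4T\,s_{j-q}(\Delta\Omega).$$
Put $i=\lfloor j/2\rfloor+1-q$. Then $i\ge3j/8$ and $\lceil j/2\rceil+i-1=j-q$. By (5) and Weyl's inequality,
$$s_{j-q}(\Delta\Omega)\le s_{\lceil j/2\rceil}(\mathbf E^\top\mathbf XW)+\frac{\|\mathcal R\|_*}{i}\lesssim\sqrt{mTw_{\lceil j/2\rceil}}+m+\frac{dm}j.$$
Since $m\le dm/j$, the proof is complete. ∎

### 3.3 Proof of part (b)

Write $L=m+\ell_k$. We use two lemmas, proved in Appendix B.

**Lemma 3.3.** *If $T/k\ge CL$, then with high probability*
$$\sum_{k<t<T}X_tX_t^\top\succeq\frac T{64}\Gamma_k,\qquad\log\det\big(I+(T\Gamma_k)^{-1}\mathbf X^\top\mathbf X\big)\le4L.$$

**Lemma 3.4.** *We have $\sum_{t=k+1}^T\operatorname{tr}(W_t-W)\le\ell_k$ and $\operatorname{tr}W\le\sum_i(1-|\lambda_i(A)|^2)$.*

Take $r=k$. All bounds in this proof hold with high probability. Lemma 3.3 and (4), with $V=T\Gamma_k$, give
$$\|P_{\mathbf X}\mathbf E\|_{\rm op}+\|P_-\mathbf E_-\|_{\rm op}\lesssim\sqrt L.$$
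Since $\mathbf E_-^\top\mathbf E_-\succeq(T/2)I$, it follows that $\Omega\succeq(T/4)I$.

Split $\mathbf Z=\mathbf Z_1+\mathbf Z_2+\mathbf Z_3$, where the nonzero rows of the three matrices are, respectively,
$$\zeta_t=\eta_{t-1}-W_tX_t\quad(t>k),\qquad(W_t-W)X_t\quad(t>k),\qquad-WX_t\quad(t\le k).$$

The vector $\zeta_t$ has covariance $I-W_t$ and is uncorrelated with $X_t$. It is therefore independent of $\mathcal G_t=\sigma(X_t,\eta_t,\eta_{t+1},\dots)$, and it is measurable with respect to $\mathcal G_{t-1}\supseteq\mathcal G_t$. Thus (4) applies in reverse time. Together with Lemma 3.3, it gives $\|P_{\mathbf X}\mathbf Z_1\|_{\rm op}\lesssim\sqrt L$.

Next, $0\preceq W_t-W\preceq\Gamma_t^{-1}$, so Lemma 3.4 gives $\mathbb E\|\mathbf Z_2\|_F^2\le\ell_k$. As Gaussian vectors in $\mathbb R^{Td}$, both $\mathbf Z_1$ and $\mathbf Z_1+\mathbf Z_2$ have covariance at most $I$. The first has independent rows, and the second is covered by Lemma 3.1. So $\mathbf Z_2$ has covariance at most $4I$, and Gaussian concentration gives $\|\mathbf Z_2\|_F\lesssim\sqrt L$.

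Finally, Lemma 3.2 at horizon $k$ gives $\|\mathbf Z_3\|_{\rm op}\lesssim\sqrt{kw_1+m}$. Altogether,
$$\|\mathcal R\|_{\rm op}\lesssim L+\sqrt{Lkw_1}\le L+\sqrt{Tw_1}.$$
Part (b) now follows from (5) and Lemma 3.2. ∎

## 4 Proof of Theorem 2.5

Let $\mu$ be the uniform probability measure on the unit circle. A *grid* is a set of $N$ equally spaced points on the circle. A *ratio of degree $r$* is a quotient of real trigonometric polynomials of degree at most $r$, with strictly positive denominator. We need three lemmas, proved in Appendix A.

**Lemma 4.1.** *Let $f$ be a nondecreasing function of a ratio of degree $r$, with values in an interval of length $\beta$. For every grid $\Lambda$,*
$$\Big|\sum_{z\in\Lambda}f(z)-N\int f\,d\mu\Big|\le2r\beta.$$

**Lemma 4.2.** *Let $\phi_1,\dots,\phi_q$ be independent Gaussian vectors in $\mathbb C^n\cong\mathbb R^{2n}$, with arbitrary means and covariances. Let $\Phi_i=\mathbb E\phi_i\phi_i^*$ and $V=\varepsilon I+\sum_i\operatorname{Re}\phi_i\phi_i^*$, where $\varepsilon>0$. For each $\tau\in(0,1]$, with probability at least $1-4\delta$,*
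$$\sum_{i=1}^q\min\{\tau,\operatorname{tr}(V^{-1}\Phi_i)\}\lesssim n+\tau\log(1/\delta).$$

**Lemma 4.3.** *Let $e^u$ be a strictly positive ratio of degree $d$, let $J$ be a subset of a grid $\Lambda$, and let $b\ge d$. Suppose that $u\ge-b$ on the circle and $u\le b$ on $\Lambda\setminus J$. Then*
$$\sum_{z\in\Lambda\setminus J}u(z)\ge N\min\Big\{0,\int u\,d\mu\Big\}-Cb(|J|+d).$$

**Step 1: independent frequencies.** If $T\le2d+1$, use $\|P\boldsymbol\Xi\|_F^2\le\|\boldsymbol\Xi\|_F^2\sim\chi^2_{Td}$. Otherwise we may assume that $T$ is even, because the last row contributes at most $\|\xi_T\|^2$ to (3). We may also assume that $p(z)=\det(zI-A)$ has no zero on the circle. To remove this assumption, replace $A$ by $\theta A$, let $\theta\uparrow1$, and use (3) and $h(\theta A)\le h(A)$.

For $z^T=1$, write $\hat y(z)=T^{-1/2}\sum_{t=1}^Ty_tz^{-t}$. Read cyclically, the recursion for $Y_t$ can fail only at $t=T$. Hence there is a real random vector $y_\circ$, not depending on $z$, with
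$$\hat Y(z)=R(z)\hat\xi(z)+(zI-A)^{-1}y_\circ,\qquad R(z)=(zI-A)^{-1}B.$$
The entries of $p(z)(zI-A)^{-1}y_\circ$ are real polynomials of degree less than $d$. Similarly, the cyclic recursion for $y\in\mathcal P_a$ can fail only at the last $d$ indices. So $a(z)\hat y(z)$ agrees with a real polynomial of degree less than $d$.

Let $v(z)\in\mathbb C^{2d}$ list the functions $z^i/p(z)$ and $z^i/a(z)$ for $0\le i<d$. Put $n=3d$ and
$$\phi(z)=\begin{pmatrix}R(z)\hat\xi(z)\\ v(z)\end{pmatrix}\in\mathbb C^n.$$
The transform of any vector in the range of $P$ is a real linear combination of the coordinates of $\phi$. By (3) and Parseval's identity,
$$\|P\boldsymbol\Xi\|_F^2\le\sup_{M\in\mathbb R^{d\times n}}\ \sum_{z^T=1}\Big(2\operatorname{Re}\langle\hat\xi(z),M\phi(z)\rangle-\|M\phi(z)\|^2\Big). \tag{8}$$
The right side no longer involves $Y_1$.

The vectors $\hat\xi(z)$ with $\operatorname{Im}z\ge0$ are independent. They have density $\pi^{-d}e^{-\|x\|^2}$ on $\mathbb C^d$ when $\operatorname{Im}z>0$, and are real standard Gaussian at $z=\pm1$. Both $\hat\xi$ and $\phi$ take conjugate values at conjugate points. For a set $S$ of frequencies, let $S^\circ$ denote its part in the open upper half-plane.

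**Step 2: few frequencies have large leverage.** Put $N=T/2$ and $\Lambda_\pm=\{z:z^N=\pm1\}$. These two grids partition the frequencies, are closed under conjugation, and carry independent noise. For $\varepsilon>0$ define
$$V_\pm=\varepsilon I+\sum_{z\in\Lambda_\pm^\circ}\operatorname{Re}\phi(z)\phi(z)^*.$$
In Steps 2–4, the pair $(\Lambda,V)$ is either $(\Lambda_+,V_-)$ or $(\Lambda_-,V_+)$. Thus $V$ is independent of the noise on $\Lambda$.

For $z$ on the circle, let
$$\kappa(z)=\operatorname{tr}\Big(V^{-1}\operatorname{diag}\big(R(z)R(z)^*,\,v(z)v(z)^*\big)\Big).$$
This is a ratio of degree $2d$, with denominator $|p(z)a(z)|^2$, and $\kappa(\bar z)=\kappa(z)$.

Set $\tau=d/m$. By Lemma 4.2 and conjugate symmetry, with high probability the sum of $\min\{\tau,\kappa\}$ over the grid that defines $V$ is $O(d)$. The points $\pm1$ add at most $2$ to this sum. Two applications of Lemma 4.1 transfer the bound to the other grid:
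$$\sum_{z\in\Lambda}\min\{\tau,\kappa(z)\}\lesssim d.$$
Condition on a value of $V$ for which this holds. Let $J$ consist of the points of $\Lambda$ that are real or have $\kappa(z)>\tau$, and let $K=\Lambda\setminus J$. Then
$$|J|\lesssim m,\qquad\sum_{z\in K}\kappa(z)\lesssim d,\qquad\kappa\le\tau\ \text{ on }K. \tag{9}$$
Conditionally on $V$, the variable $\sum_J\|\hat\xi(z)\|^2$ is $\chi^2_{d|J|}$. So with high probability,
$$\sum_{z\in J}\|\hat\xi(z)\|^2\lesssim dm. \tag{10}$$

**Step 3: an exponential moment for fixed $M$.** Write $M=[M_1\ M_2]$ with $M_1\in\mathbb R^{d\times d}$, and let $|M|_V=\|MV^{1/2}\|_F$. Define
$$D(z)=M_1R(z),\qquad F(z)=\begin{pmatrix}I-D(z)\\ D(z)\end{pmatrix},\qquad u(z)=\log\det\big(F(z)^*F(z)\big).$$
For $z\in K^\circ$, writing $y(x)=D(z)x+M_2v(z)$, we have
$$\mathbb E\,e^{2\operatorname{Re}\langle\hat\xi,M\phi\rangle-2\|M\phi\|^2}=\pi^{-d}\int_{\mathbb C^d}e^{-\|x-y(x)\|^2-\|y(x)\|^2}dx\le e^{-u(z)}. \tag{11}$$
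The inequality holds because the exponent is $-\|F(z)x+x_\circ\|^2$ for a fixed vector $x_\circ$.

The function $u$ has four properties.

(i) Since $\|x-Dx\|^2+\|Dx\|^2\ge\|x\|^2/2$, we have $u\ge-d$.

(ii) The function $e^u$ is a ratio of degree $d$. Indeed, each $d\times d$ minor of $F$ has the form
$$\det\big(D_0+C_0(zI-A)^{-1}B\big)=\frac1{p(z)}\det\begin{pmatrix}zI-A&-B\\ C_0&D_0\end{pmatrix}$$
with constant matrices $C_0,D_0$. The numerator has degree at most $d$. By Cauchy–Binet, $e^u$ is the sum of the squared moduli of these minors.

(iii) One of the minors is $\det(zI-A-BM_1)/p(z)$. Jensen's formula therefore gives
$$\int u\,d\mu\ge2h(A+BM_1)-2h(A)\ge-2h(A).$$

(iv) Using $\log s\le s-1$ and the triangle inequality for the nuclear norm,
$$u\le2(\|F\|_*-d)\le2\sqrt2\,\|D\|_*\le3|M|_V\sqrt\kappa.$$
The last step factors $D$ as $MV^{1/2}\cdot V^{-1/2}\binom R0$ and takes the Frobenius norm of each factor.

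Apply Lemma 4.3 with $b=d+3\sqrt\tau\,|M|_V$. By (9) and $m\sqrt\tau=\sqrt{dm}$,
$$-\sum_{z\in K}u(z)\le Th(A)+Cdm+C\sqrt{dm}\,|M|_V\le Th(A)+C'dm+|M|_V^2.$$
The sum over $K^\circ$ is half the sum over $K$. Define
$$g(M)=\sum_{z\in K^\circ}\Big(2\operatorname{Re}\langle\hat\xi(z),M\phi(z)\rangle-2\|M\phi(z)\|^2\Big).$$
By independence and (11),
$$\mathbb E\big[e^{g(M)}\mid V\big]\le\exp\Big(\tfrac12Th(A)+Cdm+\tfrac12|M|_V^2\Big). \tag{12}$$

**Step 4: uniformity in $M$.** We use the method of mixtures. Let
$$G=\sum_{z\in K^\circ}\operatorname{Re}\phi(z)\phi(z)^*,\qquad g^\star=\sup_M\{g(M)-|M|_V^2\}.$$
Completing the square gives
$$\int e^{g(M)-|M|_V^2}\,dM=e^{g^\star}\pi^{nd/2}\det(V+2G)^{-d/2}.$$
By (12), the conditional mean of this integral is at most $e^{Th(A)/2+Cdm}(2\pi)^{nd/2}\det(V)^{-d/2}$. Markov's inequality yields, with high probability,
$$g^\star\le\tfrac12Th(A)+Cdm+\tfrac d2\log\det(I+2V^{-1}G).$$

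The last log-determinant is at most $2\sum_{K^\circ}\phi^*V^{-1}\phi$. Given $V$, the summands are independent squared norms of Gaussian vectors, with means $\kappa(z)\le1$. Any real Gaussian vector $\psi$ with $\mathbb E\|\psi\|^2\le1$ satisfies $\mathbb Ee^{\|\psi\|^2/4}\le e^{\mathbb E\|\psi\|^2/2}$, as one sees by diagonalizing its covariance. By (9), the sum is therefore $O(m)$ with high probability. Thus
$$g(M)-|M|_V^2\le\tfrac12Th(A)+Cdm\qquad\text{for all }M. \tag{13}$$

**Step 5: combining the two grids.** Add (13) for the two choices of $(\Lambda,V)$, and double the result to include the conjugate frequencies. Note that
$$|M|_{V_+}^2+|M|_{V_-}^2=2\varepsilon\|M\|_F^2+\sum_{\operatorname{Im}z>0}\|M\phi(z)\|^2.$$
On the two sets $J$, use $2\operatorname{Re}\langle\hat\xi,M\phi\rangle\le\|\hat\xi\|^2+\|M\phi\|^2$ and (10). We obtain, with high probability and for all $M$,
$$\sum_{z^T=1}\Big(2\operatorname{Re}\langle\hat\xi,M\phi\rangle-4\|M\phi\|^2\Big)-4\varepsilon\|M\|_F^2\le2Th(A)+Cdm.$$
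Replace $M$ by $M/4$ and multiply by $4$. This bounds the supremum in (8), penalized by $\varepsilon\|M\|_F^2$, by $8Th(A)+Cdm$. The constants and the failure probability do not depend on $\varepsilon$. As $\varepsilon\downarrow0$, the penalized supremum increases to the supremum in (8), which proves the theorem. ∎

## 5 Discussion and future work

For every marginally stable system, the in-sample prediction error of OLS has the same order as in a fixed-design regression. The parameter error can exceed its central limit size by much more than $d/T$ only in a few directions. We leave three questions open.

- We have shown that the term $d^2/(jT)$ is attained for $j$ proportional to $d$. We have not proved a matching lower bound for $j\ll d$.
- Theorem 2.2 has deviation term $d\log(1/\delta)$, whereas a $\chi^2_{d^2}$ variable has $\log(1/\delta)$. We do not know whether the factor $d$ is needed.
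- Independence of the frequencies and time reversal both use Gaussian noise. Other noise distributions would need a new argument.

## A Proofs of the lemmas in Section 4

### A.1 Proof of Lemma 4.1

A nonzero trigonometric polynomial of degree at most $r$ has at most $2r$ zeros. Each superlevel set of $f$ is therefore empty, the whole circle, or a union of at most $2r$ arcs, some of which may be single points. The number of grid points in an arc $\mathcal I$ differs from $N\mu(\mathcal I)$ by at most one. Integrating over the levels proves the claim. ∎

### A.2 Proof of Lemma 4.2

The proof uses backwards analysis (Seidel, 1993). Cohen et al. (2015) prove a related bound, in expectation, for fixed vectors.

The claim is trivial for $q<8$, so assume $q\ge8$. Let $\pi$ be an independent uniform permutation, and define
$$V_s=\varepsilon I+\sum_{i\le s}\operatorname{Re}\phi_{\pi(i)}\phi_{\pi(i)}^*,\qquad H_s=\min\{\tau,\ \phi_{\pi(s)}^*V_s^{-1}\phi_{\pi(s)}\}.$$
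All sums over $s$ below run over $q/4<s\le q/2$, a range with at least $q/8$ integers.

*Backward in time.* Condition on all the vectors and on $\pi(s+1),\dots,\pi(q)$. This fixes $V_s$ and $H_{s+1},\dots,H_q$. The index $\pi(s)$ is uniform among $s$ indices, whose values $\phi_i^*V_s^{-1}\phi_i$ sum to at most $n$. So the conditional mean of $H_s$ is at most $n/s$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(\sum_sH_s/\tau)\le e^{4n/\tau}$. With probability at least $1-\delta$,
$$\sum_sH_s\le4n+\tau\log(1/\delta).$$

*Forward in time.* Let $\nu_s$ be the conditional mean of $H_s$ given the first $s-1$ indices and their vectors. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp(\sum_s(\nu_s/2-H_s)/\tau)\le1$. With probability at least $1-\delta$,
$$\sum_s\nu_s\le2\sum_sH_s+2\tau\log(1/\delta).$$

*A lower bound on $\nu_s$.* Let $y=\phi_{\pi(s)}^*V_{s-1}^{-1}\phi_{\pi(s)}$. Then $V_s\preceq(1+y)V_{s-1}$, so $H_s\ge\frac12\min\{\tau,y\}$. Given the past and $\pi(s)=i$, the variable $y$ is a sum of squares of Gaussian variables, with mean $\operatorname{tr}(V_{s-1}^{-1}\Phi_i)$. Minkowski's inequality gives $\mathbb Ey^2\le3(\mathbb Ey)^2$. By Paley–Zygmund, $y\ge\frac12\mathbb Ey$ with probability at least $1/12$.

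Averaging over the remaining indices $i$, and using $V_{s-1}\preceq V$, gives the pathwise bound
$$\nu_s\ge\frac1{48q}\sum_{i>q/2}\min\{\tau,\operatorname{tr}(V^{-1}\Phi_{\pi(i)})\}.$$
The three displays bound the desired sum over the last half of the permutation by $C(n+\tau\log(1/\delta))$. Applying the same argument to the reversed permutation covers the other indices. ∎

### A.3 Proof of Lemma 4.3

If $N\le2(|J|+2d)$, the claim follows from $u\ge-b$. Otherwise let $O=\{u>b\}$. This open set meets $\Lambda$ only in $J$, so Lemma 4.1 gives
$$N\mu(O)\le|J|+2d<N/2.$$
We claim that
$$\int(u-b)_+\,d\mu\lesssim d\,\mu(O). \tag{14}$$
This is a consequence of bounded mean oscillation (John and Nirenberg, 1961), and we include the argument.

For an arc $\mathcal I$ and $\lambda\in\mathbb C$, put $\varrho=\sup_{z\in\mathcal I}|z-\lambda|$. If $\varrho\ge2\operatorname{diam}\mathcal I$, then $\varrho/2\le|z-\lambda|\le\varrho$ on $\mathcal I$. Otherwise
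$$\mu\{z:|z-\lambda|\le\varrho e^{-s}\}\lesssim\varrho e^{-s}\lesssim\mu(\mathcal I)e^{-s}.$$
In both cases $\int_{\mathcal I}\big|\log|z-\lambda|-\log\varrho\big|\,d\mu\lesssim\mu(\mathcal I)$. By the Fejér–Riesz factorization, $u$ is a constant plus at most $2d$ terms of the form $\pm2\log|z-\lambda|$. So there is a constant $c_{\mathcal I}$ with
$$\int_{\mathcal I}|u-c_{\mathcal I}|\,d\mu\lesssim d\,\mu(\mathcal I).$$

By continuity, each point of $O$ is the center of an open arc $\mathcal I$ with $\mu(\mathcal I\cap O)=\mu(\mathcal I)/2$. Since $u\le b$ on half of this arc, $c_{\mathcal I}\le b+Cd$. Hence $\int_{\mathcal I}(u-b)_+\,d\mu\lesssim d\,\mu(\mathcal I\cap O)$. Any compact subset of $O$ has a finite cover by such arcs, and in a minimal subcover no point lies in more than two arcs. Summing over the subcover and exhausting $O$ proves (14).

Finally, apply Lemma 4.1 to $\min\{u,b\}$, which takes values in $[-b,b]$:
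$$\sum_{\Lambda\setminus J}u\ge\sum_\Lambda\min\{u,b\}-b|J|\ge N\int u\,d\mu-N\int(u-b)_+\,d\mu-4db-b|J|.$$
By (14), the subtracted integral term is $O(d(|J|+d))$. Since $b\ge d$, the lemma follows. ∎

## B Proofs of the lemmas in Section 3.3

### B.1 Proof of Lemma 3.3

Let $G=\mathbf X^\top\mathbf X$. The variable $\vartheta=\operatorname{tr}((T\Gamma_T)^{-1}G)$ is the average of the variables $X_t^\top\Gamma_T^{-1}X_t$, each stochastically dominated by $\chi_d^2$. By convexity $\mathbb Ee^{\vartheta/4}\le2^{d/2}$, so $\vartheta\le4m$ with probability at least $1-\delta$. Since $\Gamma_k\preceq\Gamma_T$,
$$\log\det(I+(T\Gamma_k)^{-1}G)\le\ell_k+\log\det(I+(T\Gamma_T)^{-1}G)\le\ell_k+\vartheta\le4L.$$

For the lower bound, we combine the blocking argument of Simchowitz et al. (2018) with Gaussian smoothing in the manner of Oliveira (2016). Let $q=\lfloor(T-1)/(2k)\rfloor\ge T/(4k)$ and
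$$H=(k\Gamma_k)^{-1/2}\Big(\sum_{k<t<T}X_tX_t^\top\Big)(k\Gamma_k)^{-1/2}.$$
Fix $v\in\mathbb R^d$. For $0\le i<q$, consider the $k$ times $2ik+k<t\le2ik+2k$. Given the trajectory up to time $2ik$, each $y_t=v^\top\Gamma_k^{-1/2}X_t$ is Gaussian with variance at least $\|v\|^2$. By convexity, the conditional mean of $\exp(-k^{-1}\sum_ty_t^2)$ over this block is at most $(1+2\|v\|^2)^{-1/2}$. Hence
$$\mathbb Ee^{-v^\top Hv}\le e^{-q/2}\qquad\text{whenever }\|v\|\ge1.$$

Now draw $v\sim\mathcal N(0,(4/q)I)$ independently. By Markov's inequality, with probability at least $1-\delta$ over the trajectory,
$$\mathbb E_v\big[e^{-v^\top Hv}\mathbf 1\{\|v\|\ge1\}\big]\le e^{-q/2}/\delta.$$
Let $v_0$ be a unit eigenvector of $H$ for $\lambda=\lambda_{\min}(H)$. Restricting to $\langle v,v_0\rangle\ge1$ shows that the left side is at least
$$\det(I+8H/q)^{-1/2}\;\mathbb P\big(\mathcal N(0,1)\ge\sqrt{2\lambda+q/4}\big)\ge c\det(I+8H/q)^{-1/2}e^{-2\lambda-q/4}.$$
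By the first paragraph, $\log\det(I+8H/q)\le d\log32+4L$. Thus $2\lambda\ge q/4-CL$. When $T/k$ is a sufficiently large multiple of $L$, this gives $\lambda\ge q/16\ge T/(64k)$. ∎

### B.2 Proof of Lemma 3.4

By continuity, and the limit $\theta\uparrow1$ used in Lemma 3.1, we may assume that $A$ is invertible and strictly stable. The recursion $\Gamma_t=A\Gamma_{t-1}A^\top+I$ gives, for $t\ge2$,
$$\det(I-W_t)=\det(A)^2\,\frac{\det\Gamma_{t-1}}{\det\Gamma_t},\qquad\det(I-W)=\det(A)^2.$$
By concavity of $\log\det$,
$$\log\frac{\det\Gamma_t}{\det\Gamma_{t-1}}=\log\frac{\det(I-W)}{\det(I-W_t)}\ge\operatorname{tr}\big((I-W)^{-1}(W_t-W)\big)\ge\operatorname{tr}(W_t-W).$$
Summing over $k<t\le T$ proves the first claim.

For the second, the matrix $S=W^{1/2}AW^{-1/2}$ satisfies $SS^\top=I-W$. By Schur's inequality, $d-\operatorname{tr}W=\|S\|_F^2\ge\sum_i|\lambda_i(A)|^2$. ∎

## C Proofs of Corollary 2.3 and Proposition 2.4

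### C.1 Proof of Corollary 2.3

For the second bound, square Theorem 2.1(a) and sum over $j$. The inequality for $\operatorname{tr}W$ is part of Lemma 3.4.

For the first bound, condition on the states at even times, as in the coding method of Besag (1974). The $q=\lceil T/2\rceil$ states at odd times $t\le T$ are then independent Gaussians with covariance $(I+A^\top A)^{-1}$. Stack them in a $q\times d$ matrix, and project its columns onto a $(q-d)$-dimensional subspace orthogonal to the columns of its conditional mean. The result is a $(q-d)\times d$ standard Gaussian matrix times $(I+A^\top A)^{-1/2}$. So for $T\ge Cm$, with high probability,
$$\lambda_{\min}(\mathbf X^\top\mathbf X)\gtrsim\frac T{1+\|A\|_{\rm op}^2}.$$
Combining this with Theorem 2.2 proves the bound. ∎

### C.2 Proof of Proposition 2.4

(a) Take $A=\begin{pmatrix}0&0\\ B&0\end{pmatrix}$ with $B\in\mathbb R^{\lceil d/2\rceil\times\lfloor d/2\rfloor}$. The first $\lfloor d/2\rfloor$ coordinates $U_t$ of the state are pure noise. Given them, the other coordinates of $X_2,\dots,X_{T+1}$ observe $(BU_t)_{t\le T}$ in standard Gaussian noise, and the remaining data carry no information about $B$. This mean ranges over a linear space of dimension $\lfloor d/2\rfloor\lceil d/2\rceil$, almost surely.

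The lower blocks of $\widetilde AX_t$ estimate this mean. Under a centered Gaussian prior on $B$ whose variance tends to infinity, the Bayes risk increases to the dimension of that space. The claim follows.

(b) Write $d=16q$. The last $4q$ columns of $\mathbf X$ have full rank almost surely and are independent of the first $12q$ columns of $\mathbf E$. Projecting the latter onto an orthonormal basis of the former gives a $4q\times12q$ standard Gaussian matrix. Hence $s_{4q}(P_{\mathbf X}\mathbf E)\ge\sqrt q$ with probability at least $1-e^{-q/10}$.

Split $\{1,\dots,T\}$ into $q$ intervals of length at most $\lceil T/q\rceil$. Replace each row of $\mathbf X$ by the first row in its interval. The resulting matrix has rank at most $q$, and its expected squared Frobenius distance from $\mathbf X$ is at most $dT^2/q=16T^2$. With probability at least $0.9$, therefore,
$$s_{2q+1}(\mathbf X)\le T\sqrt{160/q}\le13T/\sqrt q.$$
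By (2), $s_{4q}(P_{\mathbf X}\mathbf E)\le s_{2q+1}(\mathbf X)\,s_{2q}(\Delta)$. Thus $s_{2q}(\Delta)\ge q/(13T)=d/(208T)$. ∎
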